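\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aremark}[theorem]{Remark}
\newenvironment{remark}{\begin{aremark}\rm}{\end{aremark}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Jacobians of Deep Neural Networks\\ with Stable Weights:\\
Lyapunov Spectrum and the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
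\maketitle

\begin{abstract}
We study the singular values of the input-output Jacobian of an untrained
neural network whose weights and biases are symmetric $\alpha$-stable,
$0<\alpha<2$. The Cauchy case was simulated by Pastur and Slavin, whose theory
requires four moments. We prove that the distribution of the growth rates of the
singular values converges when the width and the depth tend to infinity in an
arbitrary way, so that the Lyapunov spectrum has an infinite width limit. For
linear networks we find the limit explicitly. It is the stable counterpart of
Newman's triangle law, and its support is the whole line. For S-shaped
activation functions such as $\tanh$ the support is bounded above, and we give a
closed formula for its edge. The sign of the edge determines the sign of the top
Lyapunov exponent of wide networks. Thus heavy-tailed networks have an ordered
phase and an explicit edge of chaos. Both are absent from the mean field
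approximation, which treats the slopes of the activation function as independent
of the weights.
\end{abstract}

\section{Introduction}

Deep neural networks are trained by passing derivatives through many layers, and
it is a basic question whether these derivatives vanish or explode at a random
initialization. We consider the fully connected feed-forward network of width
$n$ and depth $L$. Given an input $x^0\in\R^n$, its activations are
\begin{equation}\label{rec}
y^l=W^lx^{l-1}+b^l,\qquad x^l_j=\varphi(y^l_j),\qquad j=1,\dots,n,\quad l\ge1,
\end{equation}
and its input-output Jacobian is
\begin{equation}\label{jac}
J^L=D^LW^L\cdots D^1W^1,\qquad D^l=\mathrm{diag}\{\varphi'(y^l_j)\}_{j=1}^n .
\end{equation}
Let $s_1\ge\dots\ge s_n$ denote singular values. We are interested in their growth
rates and in the Normalized Counting Measure (NCM) of these rates,
\begin{equation}\label{ncm}
\lambda^L_{k,n}=L^{-1}\log s_k(J^L),\qquad
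\nu^L_n=n^{-1}\sum_{k=1}^n\delta_{\lambda^L_{k,n}} .
\end{equation}
The limits $\lambda_{k,n}=\lim_{L\to\infty}\lambda^L_{k,n}$ are the \emph{Lyapunov
exponents}, and their NCM is denoted $\nu_n^\infty$. The network is called
\emph{ordered} if $\lambda_{1,n}<0$ and \emph{chaotic} if $\lambda_{1,n}>0$.

For light-tailed weights much is known. The two phases are separated, according
to \cite{Po,Sc}, by the \emph{edge of chaos}
\begin{equation}\label{gauss}
n\,\mathbf{Var}\{W^l_{jk}\}\;\E\{\varphi'(y)^2\}=1 .
\end{equation}
The limiting distribution of the singular values at a fixed depth was computed in
\cite{Pe} in the \emph{mean field approximation}, where $D^l$ is replaced by a
copy independent of the weights. The approximation was justified for Gaussian
weights in \cite{Pa,Ya}, and for i.i.d. weights with a finite fourth moment by
Pastur and Slavin \cite{PS}. For linear networks the limit of $\nu_n^\infty$ is
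Newman's triangle law \cite{Ne,IN}; see \cite{HP} for joint limits in $n$ and $L$.

The paper \cite{PS} also discusses the large depth limit, and it presents
simulations with Cauchy weights, to which its theorems do not apply. This leads
to the problem of the present paper: to describe (\ref{ncm}) for deep
heavy-tailed networks and to find what replaces (\ref{gauss}). We make the
following assumptions.

(i) Let $0<\alpha<2$, $w>0$, $\sigma>0$, and let $Z$ have the characteristic function
$e^{-|t|^\alpha}$. All weights and biases are independent, and
\begin{equation}\label{wb}
W^l_{jk}\overset{d}{=}wn^{-1/\alpha}Z,\qquad b^l_j\overset{d}{=}\sigma Z .
\end{equation}
The L\'evy measure of $wZ$ is
\begin{equation}\label{levy}
\Pi(d\xi)=c_\alpha w^\alpha|\xi|^{-1-\alpha}d\xi,\qquad
c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2).
\end{equation}

(ii) The activation function is either \emph{linear}, $\varphi(y)=y$, or
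\emph{S-shaped}. By the latter we mean that $\varphi$ is odd, continuously
differentiable, concave on $\R_+$, and that for some $C$
\begin{equation}\label{phi}
\Phi_0:=\sup|\varphi|<\infty,\qquad \varphi'(y)\ge\exp\{-C(1+|y|)^C\}.
\end{equation}
Examples are $\tanh$, $\arctan$ and $\mathrm{erf}$. In the S-shaped case the input
is any point of $[-\Phi_0,\Phi_0]^n$.

\smallskip
The forward pass (\ref{rec}) of wide stable networks was analyzed in
\cite{FFP,JLLY}, and \cite{FFP} asks what becomes of the edge of chaos. The spectrum
of one heavy-tailed matrix was found in \cite{BDG,BCC}. For products of
stable matrices, Cohen and Newman \cite{CN} computed the top exponent, which in
the normalization (\ref{wb}) grows like $\alpha^{-1}\log\log n$. We are not aware
of a theorem on the limiting distribution of the other exponents. In the physics
literature the Jacobian of one layer is studied by the cavity method in
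\cite{WG,QWG}. The work \cite{XMK} locates a transition in networks of finite
width from the stability of the zero state, and \cite{WSD} finds that $\alpha=1$
is critical for the persistence of chaos at high gain in recurrent networks.

We prove three results. First, $\nu_n^L$ converges to a non-random measure $\nu$
however $n$ and $L$ tend to infinity (Theorem \ref{t:lim}). Second, for linear
networks $\nu$ is given by two explicit integrals (Corollary \ref{c:lin}). The
third and main result (Theorem \ref{t:main}) is that for S-shaped $\varphi$ the
support of $\nu$ has a finite upper edge, and that (\ref{gauss}) is replaced by
\begin{equation}\label{eoc}
\min_{\alpha<p\le2}\ \int|\xi|^p\,
\E\big\{|\varphi(Y+\xi)|^{\alpha-p}\varphi'(Y+\xi)^p\big\}\,\Pi(d\xi)=1,
\end{equation}
where $Y$ is the stationary value of $y^l_j$. The shift by $\xi$ in (\ref{eoc})
expresses the fact that a large weight saturates the neuron it feeds. The mean
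field approximation ignores this, and it predicts exploding directions for every
$w>0$. So the approximation justified in \cite{PS} gives a wrong phase diagram for
every $\alpha<2$.

The proofs use the local weak convergence to a Poisson tree and the resolvent
recursion on it, as in \cite{AS,BCC}, together with two further ideas. One is an
estimate showing that the logarithms of volume expansions are additive along the
network up to an error $O(n)$ per cut. It permits the exchange of the limits. The
other is to measure perturbations in the relative coordinates $\delta x_j/x_j$. By
the scale invariance of $\Pi$, this turns the Jacobian, with all its dependence,
into a branching random walk with independent generations.

The paper is organized as follows. In Section 2 we state the results and derive
Corollary \ref{c:lin} and Theorem \ref{t:main} from Theorem \ref{t:lim}. Section 3
contains the proof of Theorem \ref{t:lim} and the auxiliary assertions. The
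standard facts that we use are listed in Proposition \ref{p:facts}. Constants $c,C$
do not depend on $n$, $L$ or the input.

\section{Main Results and their Proofs.}

We begin with the forward pass for S-shaped $\varphi$. Given $x^{l-1}$, the
components of $y^l$ are independent copies of $q_l^{1/\alpha}Z$, where
\begin{equation}\label{ql}
q_l=\sigma^\alpha+w^\alpha m_{l-1},\qquad m_l=n^{-1}\sum_j|x^l_j|^\alpha .
\end{equation}
Thus $q_l$ lies in $\mathcal I=[\sigma^\alpha,\sigma^\alpha+w^\alpha\Phi_0^\alpha]$,
and the conditional mean of $q_{l+1}$ is $V(q_l)$, where
\[
V(q)=\sigma^\alpha+w^\alpha\E\{|\varphi(q^{1/\alpha}Z)|^\alpha\}.
\]
By concavity, $\psi(y):=y\varphi'(y)/\varphi(y)\in(0,1]$. Hence $V$ increases and
$V(q)/q$ strictly decreases, so the iterates of $V$ converge uniformly on
$\mathcal I$ to a unique fixed point $q_*$. We set
\begin{equation}\label{chi}
Y=q_*^{1/\alpha}Z,\quad m_*=\E\{|\varphi(Y)|^\alpha\},\quad
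\chi=V'(q_*)=\frac{w^\alpha}{q_*}\E\{|\varphi(Y)|^\alpha\psi(Y)\}\in(0,1).
\end{equation}

The densities of $q^{1/\alpha}Z$, $q\in\mathcal I$, agree up to bounded factors. So
for a fixed $n$ the Markov chain $\{y^l\}$ satisfies Doeblin's condition, and its
invariant law is equivalent to the law of $y^1$ for every input. By the
subadditive ergodic theorem, the exponents $\lambda_{k,n}\in[-\infty,\infty)$ exist
with probability 1, are non-random and do not depend on the input. The same holds
in the linear case, where the factors in (\ref{jac}) are i.i.d.

Next we describe the limiting object. Let $\T$ be the directed weighted tree with
root $o$ in which every vertex has, besides the edge to its parent, incoming and
outgoing edges whose weights form two independent Poisson processes of intensity
$\Pi$. The weight of $u\to v$ is $\xi_{vu}$. In the S-shaped case the vertices
carry marks $y_v$ and $x_v=\varphi(y_v)$ such that
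\begin{equation}\label{marks}
y_v=b_v+\sum_{u\to v}\xi_{vu}x_u ,
\end{equation}
with independent $b_v\overset d=\sigma Z$. To construct them in the ball of radius
$R$, replace at each vertex at distance $R$ the sum of the bias and of the terms
coming from outside by an independent copy of $Y$, and solve (\ref{marks}) along
the edges. These laws are consistent in $R$ by (\ref{poi}) and $V(q_*)=q_*$. Sums
like (\ref{marks}) have independent symmetric signs and square summable terms, so
they converge in probability in any order that depends only on the moduli.

Define the operator $\A$ in $\ell^2(\T)$ on finitely supported vectors by
\begin{equation}\label{opA}
\A_{vu}=\varphi'(y_v)\xi_{vu}\ \text{ if } u\to v,\qquad \A_{vu}=0\ \text{ otherwise},
\end{equation}
and take the closure. In the linear case $\varphi'=1$ and no marks are needed. The
marked tree is unimodular (Lemma \ref{l:loc}). Hence the bounded operators on it
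that do not depend on the choice of the root form a finite von Neumann algebra
with the trace $\tau(X)=\E\{X_{oo}\}$, see \cite[Section 5]{AL}, and $\A$ is
affiliated with it.

A symmetric operator affiliated with a finite algebra is essentially
self-adjoint \cite{MvN}. This applies, for $r>0$, to
\[
H=\begin{pmatrix}0&\A-r\\ \A^\top-r&0\end{pmatrix}.
\]
Removing the root is a bounded perturbation of finite rank, and it splits $\T$ into
branches. By the Schur complement formula, for $\eta>0$ the $2\times2$ block of
$(H-i\eta)^{-1}$ at the root has the form
\begin{equation}\label{block}
-\begin{pmatrix}iA&r\\ r&iB\end{pmatrix}^{-1},\qquad \eta\le A,B<\infty ,
\end{equation}
where $A$ collects the contributions of the incoming branches and $B$ those of
the outgoing ones. Let $\{\xi_k\}$ be the weights of the edges entering the root.
The corresponding marked branches $\T_k$ are independent copies of $\T$,
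independent of $\{\xi_k\}$ and $b_o$. If $x_k,A_k,B_k$ are the values of $x_o,A,B$
in $\T_k$, then
\begin{equation}\label{cav}
y_o=b_o+\sum_k\xi_kx_k,\qquad
A=\eta+\varphi'(y_o)^2\sum_k\xi_k^2\frac{A_k}{r^2+A_kB_k}.
\end{equation}
We put
\begin{equation}\label{Neta}
N_\eta(r)=\E\Big\{\frac{AB}{r^2+AB}\Big\}.
\end{equation}

\begin{theorem}\label{t:lim}
Assume (\ref{wb}) and let $\varphi$ be linear or S-shaped. There is a non-random
probability measure $\nu$ on $\R$ with the following properties.

(i) If $n\to\infty$ and $L\to\infty$ in an arbitrary way, then $\nu_n^L\to\nu$ weakly
in probability, for any choice of the inputs. Also $\nu_n^\infty\to\nu$ weakly (as
measures on $[-\infty,\infty)$) as $n\to\infty$.

(ii) For all $r>0$ and $\lambda'<\lambda''$,
\begin{gather}
\int\max\{\lambda,\log r\}\,\nu(d\lambda)=\tau(\log|r-\A|),\label{thou}\\
\int_{\lambda'}^{\lambda''}\nu((\lambda,\infty))\,d\lambda
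=\lim_{\eta\downarrow0}\int_{\lambda'}^{\lambda''}N_\eta(e^\lambda)\,d\lambda .\label{tail}
\end{gather}
\end{theorem}

The theorem is proved in the next section.

\begin{remark}\label{r:lim}
(i) Formula (\ref{thou}) says that $\nu$ is the law of $\log|z|$ under the rotation
invariant Brown measure of $\A$. For cocycles of a fixed dimension a formula of
this kind is due to Deninger \cite{De}, and for powers of a bounded operator to
Haagerup and Schultz \cite{HS2}. The content of the theorem is that the limits in
$n$ and $L$ can be exchanged. In the recent computations \cite{Cl,WD} for Gaussian
recurrent networks an exchange of this kind is assumed.

(ii) Some lower bound on $\varphi'$ is necessary. For the HardTanh function and a
fixed $n$, one of the matrices $D^l$ vanishes with probability 1, and all
Lyapunov exponents equal $-\infty$.
\end{remark}

In the linear case the recursion can be solved. Let $S,S'$ be independent positive
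random variables with the Laplace transform $e^{-t^{\alpha/2}}$, and let
$\kappa_\alpha=2^\alpha\pi^{-1/2}\Gamma((1+\alpha)/2)$.

\begin{corollary}\label{c:lin}
For the products $W^L\cdots W^1$ and every $\lambda\in\R$,
\begin{equation}\label{tri1}
\nu((\lambda,\infty))=\E\Big\{\frac{uSS'}{1+uSS'}\Big\},
\end{equation}
where $u>0$ is the unique solution of
\begin{equation}\label{tri2}
e^{\alpha\lambda}=\kappa_\alpha w^\alpha\,
\E\Big\{\Big(\frac{S}{1+uSS'}\Big)^{\alpha/2}\Big\}.
\end{equation}
In particular, the support of $\nu$ is $\R$.
\end{corollary}

\begin{proof}
Here $A$ and $B$ are independent, and reversing the edges shows that they have
the same law. By (\ref{cav}) and (\ref{poi}) we can write $A=\eta+aS$, $B=\eta+aS'$,
where $a=a(\eta)>0$ satisfies
\[
1=\kappa_\alpha w^\alpha\,
\E\Big\{\Big(\frac{\eta/a+S}{r^2+(\eta+aS)(\eta+aS')}\Big)^{\alpha/2}\Big\}.
\]
Let $\eta\to0$. Since $\E\{S^{\alpha/2}\}=\infty$, Fatou's lemma keeps $a$ away from
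zero. The fraction is at most $(a^2S')^{-1}$, which keeps $a$ bounded and allows us
to pass to the limit. So every limit point $u$ of $a^2/r^2$ solves (\ref{tri2}) with
$e^\lambda=r$. The r.h.s. of (\ref{tri2}) decreases strictly and continuously from
$\infty$ to $0$. Hence $N_\eta(e^\lambda)$ tends to the r.h.s. of (\ref{tri1}), which is
continuous and strictly decreasing in $\lambda$. It remains to use (\ref{tail}).
\end{proof}

\begin{remark}
For $\alpha=2$ we have $S=S'=1$, and the formulas reduce to the triangle law
$\nu((\lambda,\infty))=(1-e^{2\lambda}/2w^2)_+$. Equation (\ref{tri2}) is, up to
normalization, the one found by Bordenave, Caputo and Chafa\"{\i} \cite{BCC} for the
complex eigenvalues of a single heavy-tailed matrix, and the above solution of the
recursion follows theirs.
\end{remark}

We turn to the main result. For S-shaped $\varphi$ and $p\ge0$ set
\begin{equation}\label{rho}
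h_p=|\varphi|^{\alpha-p}(\varphi')^p,\qquad
\rho(p,q)=\int|\xi|^p\,\E\{h_p(\xi+q^{1/\alpha}Z)\}\,\Pi(d\xi),\qquad \rho(p)=\rho(p,q_*).
\end{equation}
By Lemma \ref{l:h}, $\rho(p)$ is finite exactly for $\alpha<p<1+\alpha$. It is lower
semicontinuous by Fatou's lemma, so we can define
\begin{equation}\label{lplus}
\lambda_+=\min_{\alpha<p\le2}\ p^{-1}\log\rho(p)\ \in\R .
\end{equation}

\begin{theorem}\label{t:main}
Assume (\ref{wb}) and let $\varphi$ be S-shaped. Then:

(i) the upper edge of the support of $\nu$ equals $\lambda_+$;

(ii) with $\chi<1$ of (\ref{chi}), the top Lyapunov exponent satisfies
\begin{equation}\label{top}
\lambda_+\le\liminf_{n\to\infty}\lambda_{1,n}\le\limsup_{n\to\infty}\lambda_{1,n}
\le\max\{\lambda_+,\log\chi\};
\end{equation}

(iii) for Cauchy weights $(\alpha=1)$ we have $\lim_{n\to\infty}\lambda_{1,n}=\lambda_+$
for all $w$ and $\sigma$.

In particular, if $\lambda_+<0$, then all sufficiently wide networks are ordered. If
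$\lambda_+>0$, then $\lambda_{1,n}\to\lambda_+$ and at least $cn$ exponents are positive for
large $n$. The boundary $\lambda_+=0$ is given by (\ref{eoc}).
\end{theorem}

\begin{remark}\label{r:main}
(i) Suppose that the matrices $D^l$ are taken from an independent copy of the
network. The proof of Theorem \ref{t:lim} then applies with i.i.d. marks
independent of the weights. The proof of the lower bound below applies with
$\zeta_k=\varphi'(y_o)\xi_k$, $\widehat A=A$ and no change of measure. Since
$\int|\xi|^p\Pi(d\xi)=\infty$ for every $p$, the limiting measure is then unbounded
above for every $w>0$. Thus the mean field approximation has no ordered phase.

(ii) A minimum over $p\le2$, and a competing term given by a mean, are familiar
from directed polymers with random signs \cite{CD,DES}. Here the mean is $\chi$,
the multiplier of the perturbation parallel to the signal.

(iii) For $\alpha\ne1$ and $\lambda_+<\log\chi$, which can occur only inside the
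ordered phase, (\ref{top}) does not identify the limit of $\lambda_{1,n}$, and we leave
this open. We also do not treat nonlinear networks with $\sigma=0$, or weights that
are merely in the domain of attraction of a stable law.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
We first pass to the relative coordinates. Put
$\widehat\E\{\,\cdot\,\}=m_*^{-1}\E\{|x_o|^\alpha\,\cdot\,\}$, denote the corresponding law
by $\widehat\PP$, and set $\theta_k=\xi_kx_k$ in (\ref{cav}). The pairs $(\xi_k,\T_k)$
form a Poisson process of intensity $\Pi\otimes\PP$, and the image of $\Pi$ under
$\xi\mapsto\xi x$ is $|x|^\alpha\Pi$. Hence the pairs $(\theta_k,\T_k)$ form a Poisson
process of intensity $m_*\Pi\otimes\widehat\PP$, which is again a product. Number them
in the order of decreasing $|\theta_k|$. Since $y_o=b_o+\sum_k\theta_k$, the density of
$\widehat\PP$ depends only on $b_o$ and $\{\theta_k\}$. We conclude that under
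$\widehat\PP$ the branches $\T_k$ are independent with the same law $\widehat\PP$, and
are independent of the collection
\[
\zeta_k=\theta_k\varphi'(y_o)/\varphi(y_o),\qquad k\ge1 .
\]
By the Mecke formula,
\begin{equation}\label{brw}
\widehat\E\Big\{\sum_k|\zeta_k|^p\Big\}
=m_*^{-1}\E\Big\{h_p(y_o)\sum_k|\theta_k|^p\Big\}=\rho(p),\qquad p\ge0 .
\end{equation}

\emph{Upper bound in (i).} Let $p$ attain the minimum in (\ref{lplus}). Let $X$ be
the multiplication by $|x_v|^{1-\alpha/p}$ and $\mathcal B=X^{-1}\A^TX$, where $T$ is
a positive integer. If $u$ is joined to $o$ by a directed path of length $T$, then
$|\mathcal B_{ou}|^p$ is $|x_o|^\alpha|x_u|^{-\alpha}$ times the product of the factors
$|\zeta|^p$ along the path. The other entries of this row vanish. Using (\ref{schat}),
applying (\ref{brw}) $T$ times and noting that $m_*\widehat\E\{|x_o|^{-\alpha}\}=1$, we get
\[
\tau(|\mathcal B|^p)\le\E\Big\{\sum_u|\mathcal B_{ou}|^p\Big\}=\rho(p)^T .
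\]
For the singular numbers $\mu_t$ (see Proposition \ref{p:facts}) this gives
\[
\mu_{2t}(\A^T)\le\|X\|\,\mu_t(\mathcal B)\,\mu_t(X^{-1})\le C_t\,e^{T\lambda_+},\qquad 0<t<1/2 .
\]
By (\ref{pow}), $\nu((\lambda_+,\infty))=0$.

\emph{Lower bound in (i).} Fix $r<e^{\lambda_+}$. We claim that
\begin{equation}\label{claim}
\liminf_{\eta\downarrow0}N_\eta(r)>0 .
\end{equation}
By (\ref{tail}) and Fatou's lemma, this implies that $\nu((\lambda,\infty))>0$ for every
$\lambda<\lambda_+$.

Put $\widehat A=A/x_o^2$, $\omega=r^2/(r^2+AB)$ and $z_k=\log(\zeta_k^2/r^2)$. It follows
from (\ref{cav}) that
\begin{equation}\label{super}
\widehat A\ge\sum_ke^{z_k}\,\omega_k\widehat A_k ,
\end{equation}
where under $\widehat\PP$ the pairs $(\omega_k,\widehat A_k)$ are independent copies of
$(\omega,\widehat A)$, independent of $\{z_k\}$. The law of $\{z_k\}$ does not depend on
$\eta$. Suppose that $N_\eta(r)\to0$ along a sequence. Then $\omega\to1$ in probability.
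Choose $c_\eta>0$ such that $\widehat\E\{e^{-c_\eta\widehat A}\}=1/2$. Along a subsequence,
$c_\eta\widehat A$ and $c_\eta\omega\widehat A$ converge to the same law on $[0,\infty]$.
By (\ref{super}), its Laplace transform $F$ satisfies $F(1)=1/2$ and
\begin{equation}\label{lap}
F(t)\le\widehat\E\Big\{\prod_{k\in\mathcal K}F(te^{z_k})\Big\},\qquad t>0,
\end{equation}
for any finite set $\mathcal K$ determined by $\{z_k\}$. Taking $\mathcal K=\{1,2\}$ and
$t\to0$ we find $F(0+)\le F(0+)^2$, so $F(0+)=1$. Thus $1-F$ is positive, increasing
and concave, and vanishes at zero. Consequently the function $f(s)=\log(1-F(e^s))$
satisfies $0\le f'\le1$.

We now show that this is impossible, in the spirit of the criterion for fixed
points of the smoothing transformation \cite{DL}. For $0\le\beta\le1$ we have
$\widehat\E\{\sum_ke^{\beta z_k}\}=\rho(2\beta)r^{-2\beta}\in(1,\infty]$. Let
$\mathcal K=\{k\le N:|z_k|\le N\}$ and let $M$ be the intensity measure of
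$\{z_k\}_{k\in\mathcal K}$. By monotone convergence and the compactness of $[0,1]$, there
are $N$ and $\varepsilon>0$ such that
\begin{equation}\label{big}
\int e^{\beta z}M(dz)\ge1+2\varepsilon,\qquad 0\le\beta\le1 .
\end{equation}
Use $1-\prod(1-d_k)\ge(\sum d_k)(1-\sum d_k)$ in (\ref{lap}) with $d_k=1-F(e^{s+z_k})$.
Since $\sum d_k\le N(1-F(e^{s+N}))\to0$ as $s\to-\infty$, there is $s_0$ such that
\[
\int e^{f(s+z)-f(s)}M(dz)\le1+\varepsilon,\qquad s\le s_0 .
\]
Average this over $s\in[s_0-R,s_0]$ and apply Jensen's inequality. For $|z|\le N$,
\[
\frac1R\int_{s_0-R}^{s_0}(f(s+z)-f(s))\,ds=\beta_Rz+O(N^2/R),\qquad
\beta_R=\frac{f(s_0)-f(s_0-R)}R\in[0,1].
\]
For large $R$ we obtain a contradiction with (\ref{big}). This proves (\ref{claim})
and assertion (i).

\emph{Assertion (ii).} The lower bound follows from (i) and $\nu_n^\infty\to\nu$. The
upper bound is Lemma \ref{l:top}.

\emph{Assertion (iii).} Let $\alpha=1$ and $1<p<2$. The density of $Y$ is
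$g(y)=\pi^{-1}q_*/(q_*^2+y^2)$, and $\E\{\log|y-Y|\}=\frac12\log(q_*^2+y^2)$. By Jensen's
inequality,
\[
\E\{|y-Y|^{p-2}\}\ge(q_*^2+y^2)^{p/2-1}\ge\pi q_*^{-1}|y|^pg(y).
\]
Therefore
\[
\rho(p)=\frac w\pi\int h_p(y)\,\E\{|y-Y|^{p-2}\}\,dy
\ge\frac w{q_*}\E\{|\varphi(Y)|\,\psi(Y)^p\}\ge\chi^p ,
\]
where the last step is H\"older's inequality together with $wm_*/q_*<1$. Hence
$\log\chi\le\lambda_+$, and (iii) follows from (ii).
\end{proof}

Both phases occur, and the formula recovers for our networks the critical index
$\alpha=1$ reported in \cite{WSD} for recurrent ones.

\begin{corollary}\label{c:phase}
Let $\varphi=\tanh$ and fix $\sigma>0$. For every $\alpha$ we have $\lambda_+<0$ if $w$ is
small enough. If $w$ is large enough, then $\lambda_+>0$ for $\alpha\ge1$ and $\lambda_+<0$
for $\alpha<1$.
\end{corollary}

\begin{proof}
For a fixed $p\in(\alpha,1+\alpha)$, $p\le2$, Lemma \ref{l:h} gives $\rho(p)\le Cw^\alpha$ for
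$w\le1$, which proves the first assertion. For large $w$ the scale $s=q_*^{1/\alpha}$
lies between $cw$ and $Cw$, because $m_*\ge\E\{|\varphi(\sigma Z)|^\alpha\}$. If
$\alpha<p<1$, then $h_p$ is integrable and
\[
\rho(p)=c_\alpha w^\alpha\int h_p(y)\,\E\{|y-sZ|^{p-1-\alpha}\}\,dy\le Cw^{p-1}\to0,
\qquad w\to\infty .
\]
If $\alpha\ge1$, we keep in (\ref{rho}) only $0<\xi<s$ and the event
$\xi+sZ\in[1,2]$, whose probability is at least $c/s$. Uniformly in $p\in(\alpha,2]$
we get $\rho(p)\ge cw^{\alpha-1}s^{p-\alpha}/(p-\alpha)\ge c\log s\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{t:lim} and Auxiliary Results.}

We first collect the known facts that are used in the paper. For an $n\times n$
matrix $P$ we write $\ell_k(P)=\sum_{i\le k}\log s_i(P)$. For an operator $X$
affiliated with a finite von Neumann algebra, $\mu_t(X)$, $0<t<1$, is the decreasing
quantile function of the distribution of $|X|$ with respect to $\tau$.

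\begin{proposition}\label{p:facts}
(i) We have $\ell_k(PQ)\le\ell_k(P)+\ell_k(Q)$. The largest modulus of a $k\times k$ minor
of $P$ lies between $2^{-n}e^{\ell_k(P)}$ and $e^{\ell_k(P)}$.

(ii) (See \cite{FK}.) We have $\mu_{t+t'}(XX')\le\mu_t(X)\mu_{t'}(X')$,
$\mu_{t+t'}(X+X')\le\mu_t(X)+\mu_{t'}(X')$ and $\mu_t(X+X')\le\mu_t(X)+\|X'\|$. By Jensen's
inequality, for $0<p\le2$,
\begin{equation}\label{schat}
\tau(|X|^p)\le\E\Big\{\Big(\sum_u|X_{ou}|^2\Big)^{p/2}\Big\}\le\E\Big\{\sum_u|X_{ou}|^p\Big\}.
\end{equation}
The same holds for matrices, with the normalized trace and a uniform index $o$.

(iii) (See \cite[Section 2]{HS1}.) The affiliated operators with $\tau(\log^+|X|)<\infty$
form an algebra, on which $\tau(\log|XX'|)=\tau(\log|X|)+\tau(\log|X'|)$.

(iv) (See \cite{BE}.) If $X_k$ are independent and centered and $1\le p\le2$, then
$\E\{|\sum X_k|^p\}\le2\sum\E\{|X_k|^p\}$.

(v) (See \cite{ST}.) The density of $Z$ lies between two positive multiples of
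$(1+|y|)^{-1-\alpha}$, and $Z\overset d=(2S)^{1/2}\gamma$ with an independent standard
Gaussian $\gamma$. If $\{\xi_k\}$ is a Poisson process of intensity $\Pi$ and $X_k$ are
i.i.d., independent of it, with $\E\{|X_1|^\alpha\}=m<\infty$, then
\begin{equation}\label{poi}
\sum_k\xi_kX_k\overset d=wm^{1/\alpha}Z,\qquad
\sum_k\xi_k^2X_k^2\overset d=(\kappa_\alpha w^\alpha m)^{2/\alpha}S .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:lim}]
Write $J^{l,l'}=D^{l'}W^{l'}\cdots D^{l+1}W^{l+1}$. Fix $t\in(0,1)$ and let
$k=\lceil tn\rceil$. We cut the network into blocks of a fixed length $T$, find the
limit for one block, and bound the error made at the cuts.

\emph{A priori bounds.} Let $\beta=\alpha/2$ and let $\gamma$ be a standard Gaussian vector.
For a row $W_1$ of a weight matrix,
\[
\E\{\|W_1\|^\beta\}=C\,\E\{|(W_1,\gamma)|^\beta\}
=C'\,\E\Big\{\Big(n^{-1}\sum_i|\gamma_i|^\alpha\Big)^{1/2}\Big\}\le C'' .
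\]
By (\ref{schat}),
\begin{equation}\label{mom}
\E\Big\{n^{-1}\sum_is_i(W^l)^\beta\Big\}\le C .
\end{equation}
Since $\varphi'$ is bounded, this and the majorization in Proposition \ref{p:facts} (i)
give
\begin{equation}\label{up}
\E\Big\{n^{-1}\sum_i\big(\log^+s_i(J^{l,l+T})\big)^2\Big\}\le CT^2 .
\end{equation}
Next, by (\ref{phi}) the conditional probability of $\varphi'(y^l_j)<e^{-u}$ given
$x^{l-1}$ is at most $Cu^{-c}$. Hence
$\PP\{s_k(D^l)<e^{-u}\}\le2^n(Cu^{-c})^{n-k+1}$, and the negative part of
$n^{-1}\ell_k(D^l)$ is bounded in $L^2$ for large $n$. Applying Lemma \ref{l:glue}
$T$ times, with $P$ equal to the successive diagonal factors, and using (\ref{up}), we
obtain for large $n$
\begin{equation}\label{l2}
\E\big\{\big(n^{-1}\ell_k(J^{l,l+T})\big)^2\big\}\le C_tT^2 .
\end{equation}

\emph{One block.} Let $n,l\to\infty$. By Lemma \ref{l:loc} the NCM of the singular
values of $J^{l,l+T}$ converges in probability to the distribution of $|\A^T|$.
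The bound (\ref{up}) controls the largest singular values. Together with (\ref{l2})
for some $t'\in(t,1)$, it also shows that $\log s_k(J^{l,l+T})$ is bounded below in
probability. Hence
\begin{equation}\label{blk}
\frac1{nT}\ell_k(J^{l,l+T})\to\Lambda_T(t):=\frac1T\int_0^t\log\mu_u(\A^T)\,du
\end{equation}
in probability, and by (\ref{l2}) also in $L^1$.

\emph{The cuts.} For $0<l<l'$ consider
\[
\Delta=\ell_k(J^{l,l'})+\ell_k(J^{0,l})-\ell_k(J^{0,l'})\ge0 .
\]
Write $J^{l,l'}=PW^{l+1}$. Then $\ell_k(J^{l,l'})\le\ell_k(P)+\ell_k(W^{l+1})$, so Lemma
\ref{l:glue} and (\ref{mom}) yield $\E\{\Delta\}\le Cn$, with $C$ independent of $l,l'$
and $k$. Split the $L$ layers into blocks of length $T$ and at most one shorter block,
and attach the blocks one after another. The sum of the quantities $\ell_k$ of the
blocks differs from $\ell_k(J^L)$ by at most $CnL/T$ in $L^1$. By (\ref{l2}), the shorter
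block and any fixed number of initial blocks contribute $O(n)$. Therefore (\ref{blk})
gives
\begin{equation}\label{key}
\limsup_{n,L\to\infty}\E\Big\{\Big|\frac1n\sum_{i\le k}\lambda^L_{i,n}-\Lambda_T(t)\Big|\Big\}
\le\frac CT .
\end{equation}

It follows that $|\Lambda_T-\Lambda_{T'}|\le C/T+C/T'$. So $\Lambda_T$ converges to a finite
concave function $\Lambda$ on $(0,1)$, and $n^{-1}\sum_{i\le k}\lambda^L_{i,n}\to\Lambda(t)$ in
$L^1$. Let $\nu$ be the image of the Lebesgue measure on $(0,1)$ under $\Lambda'$. The
rates $\lambda^L_{i,n}$ decrease in $i$, so a comparison with difference quotients shows
that $\lambda^L_{k,n}\to\Lambda'(t)$ in probability wherever $\Lambda'(t)$ exists. This
proves that $\nu_n^L\to\nu$. Choosing $L=L_n$ so large that the distance between
$\nu_n^{L_n}$ and $\nu_n^\infty$ tends to zero in probability, we get $\nu_n^\infty\to\nu$.
Assertion (i) is proved. The same comparison applied to $\Lambda_T\to\Lambda$ shows that
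\begin{equation}\label{pow}
\text{the distribution of }T^{-1}\log|\A^T|\text{ converges weakly to }\nu
\text{ as }T\to\infty .
\end{equation}
By (\ref{up}), the positive parts here have bounded second moments.

\emph{Identification of $\nu$.} Denote the l.h.s. of (\ref{thou}) by $\mathcal U(r)$, and put
\[
U_\eta(r)=\tfrac12\tau\big(\log(\eta^2+|r-\A|^2)\big),\qquad \eta\ge0 .
\]
By (\ref{mom}) and Lemma \ref{l:loc}, $\tau(|\A|^\beta)<\infty$. So $U_\eta$ is finite for
$\eta>0$ and decreases to $U_0$ as $\eta\downarrow0$.

Assign to the vertices of $\T$ integer levels that vanish at the root and increase
by one along each edge. For $|z|=1$, the multiplication by $z^{\rm level}$ fixes the
root vector and conjugates $\A$ to $z\A$. Hence $\tau(\log|r-z\A|)=U_0(r)$. Multiplying
over the $T$th roots of unity and using Proposition \ref{p:facts} (ii), (iii), we get
\[
TU_0(r)=\tau(\log|r^T-\A^T|)\le\tau\big(\log(r^T+|\A^T|)\big).
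\]
Dividing by $T$ and using (\ref{pow}), we obtain $U_0(r)\le\mathcal U(r)$.

For the converse let $K$ be the $nL\times n(L+1)$ matrix of the map
\begin{equation}\label{K}
(v^0,\dots,v^L)\mapsto\{rv^l-D^lW^lv^{l-1}\}_{l=1}^L .
\end{equation}
Write $K=(K_0,K_1)$, where $K_0$ acts on $v^0$. Then $\det K_1=r^{nL}$, and the blocks
of $-K_1^{-1}K_0$ are $r^{-l}J^l$. Hence
\[
\det(\eta^2+KK^\top)\ge\det KK^\top
=r^{2nL}\det\Big(1+\sum_{l=1}^Lr^{-2l}(J^l)^\top J^l\Big)
\ge\prod_{i=1}^n\max\{r^L,s_i(J^L)\}^2 .
\]
Take the logarithm, divide by $2nL$, take the expectation and let $n,L\to\infty$. By
Lemma \ref{l:loc} and (\ref{mom}) the l.h.s. tends to $U_\eta(r)$. By Fatou's lemma the
lower limit of the r.h.s. is at least $\mathcal U(r)$. Letting $\eta\downarrow0$ we
obtain (\ref{thou}).

Finally, by (\ref{block}),
\[
r\,\partial_rU_\eta(r)=r\,\Re\,\tau\big((r-\A)(\eta^2+|r-\A|^2)^{-1}\big)
=\E\Big\{\frac{r^2}{r^2+AB}\Big\}=1-N_\eta(r),
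\]
while $r\,\partial_r\mathcal U(r)=1-\nu((\log r,\infty))$ almost everywhere. Integrating in
$\log r$ and letting $\eta\downarrow0$, we get (\ref{tail}).
\end{proof}

The next lemma is the reason why the limits commute. It says that one layer of
weights is enough to connect the most expanded $k$-volumes of the two parts of the
network, at a cost that does not depend on their lengths.

\begin{lemma}\label{l:glue}
Let $P$ and $Q$ be invertible $n\times n$ matrices. Assume that $Q$ is a function of the
weights and biases of the layers preceding $l$, and that $P$ is a function of those of
the layers following $l$ and, in the S-shaped case, of $y^l$. Then for all $k$
\begin{equation}\label{glue}
\E\big\{\exp\tfrac12\big(\ell_k(P)+\ell_k(Q)-\ell_k(PW^lQ)\big)\big\}\le e^{Cn},
\end{equation}
where $C$ depends only on $\alpha,w,\sigma,\Phi_0$. In particular, the positive part of
$\ell_k(P)+\ell_k(Q)-\ell_k(PW^lQ)$ has $L^2$ norm at most $C'n$.
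\end{lemma}

\begin{proof}
We treat the S-shaped case. In the linear case one omits the conditioning on $y^l$
and the terms containing $a_j$ below. Drop the index $l$ and write $x=x^{l-1}$. By
Proposition \ref{p:facts} (v), $W_{ji}=a_{ji}\gamma_{ji}$ and $b_j=a_j\gamma_j$, where all
factors are independent, the $\gamma$'s are standard Gaussian,
$a_{ji}\overset d=wn^{-1/\alpha}(2S)^{1/2}$ and $a_j\overset d=\sigma(2S)^{1/2}$.

For index sets $I,I'$ of size $k$ define a bijection $\pi:I\to I'$ greedily. Go through
$j\in I$ in increasing order, and let $\pi(j)$ be the unused index $i\in I'$ with the
largest $a_{ji}$. Put
\[
G_{I,I'}=\prod_{j\in I}\big(a_{j\pi(j)}^{-1/2}+\Phi_0^{1/2}a_j^{-1/2}\big).
\]
We have $\PP\{S\le u\}\le\exp(-cu^{-\alpha/2})$ for all $u>0$. This follows from the
Laplace transform of $S$ for small $u$ and from its tail for large $u$. Hence the
maximum $a$ of $d$ copies of $a_{11}$ satisfies $\E\{a^{-1/2}\}\le C(n/d)^{1/(2\alpha)}$.
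The rows are independent, so
\begin{equation}\label{greedy}
\E\{G_{I,I'}\}\le C^k(n^k/k!)^{1/(2\alpha)}\le e^{C'n}.
\end{equation}

Condition on all the $a$'s, on $y^l$ and on the weights and biases of the other
layers. This fixes $P$ and $Q$. Denote minors by two subscripts, and let $P_{EI}$ and
$Q_{I'E'}$ be the $k\times k$ minors of the largest modulus. Take the bijection $\pi$ for
this pair $I,I'$, and condition also on all entries of $W$ except
$X_j=W_{j\pi(j)}$, $j\in I$. In the row $j\in I$ we then know $X_jx_{\pi(j)}+b_j$. So the
$X_j$ are conditionally independent Gaussian variables with variances
\[
\big(a_{j\pi(j)}^{-2}+x_{\pi(j)}^2a_j^{-2}\big)^{-1}.
\]
By the Cauchy--Binet formula,
\[
(PWQ)_{EE'}=\sum_{|F|=|F'|=k}P_{EF}W_{FF'}Q_{F'E'} .
\]
This polynomial is affine in each $X_j$, and the coefficient of $\prod_{j\in I}X_j$ is
exactly $\pm P_{EI}Q_{I'E'}$. We have $\E\{|u\gamma+u'|^{-1/2}\}\le C|u|^{-1/2}$ for all real
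$u\ne0$ and $u'$. Applying this to the $X_j$ one at a time, we bound the conditional
expectation of $|(PWQ)_{EE'}|^{-1/2}$ by $C^k|P_{EI}Q_{I'E'}|^{-1/2}G_{I,I'}$.

By Proposition \ref{p:facts} (i), the l.h.s. of (\ref{glue}) is thus at most
$C^n\E\{G_{I,I'}\}$, where the pair $I,I'$ is random. We bound $G_{I,I'}$ by the sum over
all pairs, of which there are at most $4^n$, and use (\ref{greedy}). The last
assertion follows by Markov's inequality.
\end{proof}

\begin{lemma}\label{l:loc}
The marked tree $\T$ is unimodular. For arbitrary inputs the following holds.

(i) In the S-shaped case, as $n,l\to\infty$, we have $m_l\to m_*$, and the empirical law
of the components of $y^l$ tends to the law of $Y$, in probability.

(ii) For a fixed $T$ and $n,l\to\infty$, the NCM of the singular values of $J^{l,l+T}$
converges weakly in probability to the distribution of $|\A^T|$.

(iii) As $n,L\to\infty$, the expected NCM of the singular values of the matrix
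(\ref{K}) converges weakly to the distribution of $|r-\A|$.
\end{lemma}

\begin{proof}
We have $\E\{(q_{l+1}-V(q_l))^2\}\le C/n$. Hence for a fixed $R$ the difference between
$q_l$ and the $R$th iterate of $V$ at $q_{l-R}$ tends to zero in probability, uniformly
in $l>R$ and in the input. The iterates converge uniformly to $q_*$, and (i) follows.

Fix $\varepsilon>0$ and $R$. Consider the graph on the neurons whose edges are the
weights of modulus greater than $\varepsilon$, and explore the ball of radius $R$ around
a given neuron of the layer $l$. Outside $[-\varepsilon,\varepsilon]$ the measure
$n\PP\{W_{11}\in\cdot\}$ converges to $\Pi$, which is finite there. So the weighted ball
converges in law to the corresponding ball of $\T$, by the usual Poisson
approximation \cite{AS,BCC}.

To include the marks, write $y_v=z_v+\sum W_{vu}x_u$ for a vertex $v$ of the ball, with
the sum over the revealed edges entering $v$. Given the exploration, the remaining
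weights are independent. Those incident to an interior vertex are conditioned to
have modulus at most $\varepsilon$, and the others are unconditioned. Now reveal the
layers in increasing order. Given the exploration and the earlier layers, the
variables $z_v$ of one layer are independent. By (i), their conditional
characteristic functions converge in probability to
\[
\exp\Big(-\sigma^\alpha|t|^\alpha-\int_{\Xi_v}\E\{1-\cos(t\xi\varphi(Y))\}\,\Pi(d\xi)\Big),
\]
where $\Xi_v=[-\varepsilon,\varepsilon]$ for interior vertices and $\Xi_v=\R$ for those at
distance $R$. These limits are non-random, so all the $z_v$ are asymptotically
independent given the ball. Their limiting joint law is the one they have on $\T$.
The marks are continuous functions of the $z_v$ and of the weights of the ball. Hence
the marked ball converges in law. The same argument applies to the balls around two
different neurons and shows that they are asymptotically independent. In
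particular, $\T$ is the local limit of finite networks with a uniformly chosen root,
and so it is unimodular \cite{AL}.

Now keep only the edges with $\varepsilon<|W|\le M$ whose endpoints have degree at most
$M$ in the above graph, and do the same on $\T$. The marks are left unchanged. The
truncated matrices have bounded norms, and the normalized traces of polynomials in
them are averages of bounded, almost surely continuous functions of marked balls.
The method of moments gives (ii) and (iii) for the truncated matrices.

The discarded part of $W^l$ is a sum of two matrices. The first consists of the
entries of modulus at most $\varepsilon$, and its expected squared Hilbert--Schmidt norm
is at most $C\varepsilon^{2-\alpha}n$. The rank of the second is at most the number of
the other deleted edges. The expectation of this number, divided by $n$, tends to zero
as $M\to\infty$ for a fixed $\varepsilon$, uniformly in $n$. The same bounds hold on $\T$.
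So for every $t>0$ the singular number $\mu_t$ of the discarded part can be made
arbitrarily small in probability, while $\mu_t(W^l)$ is bounded in probability by
(\ref{mom}). The inequalities of Proposition \ref{p:facts} (ii) then remove the
truncation from the products in (ii) and from the sum in (iii).
\end{proof}

The last two lemmas concern S-shaped $\varphi$ and were used for Theorem \ref{t:main}.

\begin{lemma}\label{l:h}
If $\alpha<p<1+\alpha$, then uniformly in $q\in\mathcal I$
\begin{equation}\label{hb}
\E\{h_p(z+q^{1/\alpha}Z)\}\le C(1+|z|)^{-p},\qquad z\in\R,
\end{equation}
and $\rho(p,q)$ is finite and continuous in $q$. For the other $p\ge0$ it is infinite.
\end{lemma}

\begin{proof}
Since $\psi\le1$, we have
$h_p(y)\le|\varphi(y)|^\alpha|y|^{-p}\le C\min\{|y|^\alpha,1\}|y|^{-p}$. This gives (\ref{hb})
for $|z|\le2$. For $|z|>2$ the arguments with $|y|>|z|/2$ contribute at most $C|z|^{-p}$,
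and the others at most $C|z|^{-1-\alpha}\int_{|y|\le|z|}|y|^{\alpha-p}dy\le C|z|^{-p}$. Hence
$\rho(p,q)\le C\int\min\{|\xi|^p,1\}\Pi(d\xi)<\infty$, and the continuity follows by dominated
convergence. For $p\le\alpha$ the integral in (\ref{rho}) diverges at $\xi=0$. For
$p\ge1+\alpha$ the function $h_p$ is not integrable at zero.
\end{proof}

\begin{lemma}\label{l:top}
Let $\alpha<p<1+\alpha$ and $p\le2$. Then
\[
\limsup_{n\to\infty}\lambda_{1,n}\le\log\Upsilon,\qquad \Upsilon=\max\{\rho(p)^{1/p},\chi\}.
\]
\end{lemma}

\begin{proof}
\emph{Relative coordinates at finite width.} Let $X^l=\mathrm{diag}\{x^l_j\}$ and
\[
R^l=(X^l)^{-1}D^lW^lX^{l-1},\qquad R^{l,l'}=R^{l'}\cdots R^{l+1}.
\]
For a vector $v$ attached to the layer $l$ put
\[
\|v\|_p^p=n^{-1}\sum_j|x_j^l|^\alpha|v_j|^p,\qquad
\bar v=(nm_l)^{-1}\sum_j|x^l_j|^\alpha v_j,\qquad \tilde v=v-\bar v\one ,
\]
where $\one=(1,\dots,1)$, and define $\|v\|_1$ likewise. Start the network from the
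invariant law, and let $v$ be an independent standard Gaussian vector. The Euclidean
norm of $J^LX^0v=X^LR^{0,L}v$ is at most $C_n\|R^{0,L}v\|_p$. Since
$\E\{\log\|J^L\|\}\ge L\lambda_{1,n}$ by subadditivity, we have
\begin{equation}\label{start}
L\lambda_{1,n}\le\E\{\log\|R^{0,L}v\|_p\}+C_n .
\end{equation}
Under the invariant law $m_0\to m_*$ in probability, by Lemma \ref{l:loc} (i).

Given $x=x^0$ and $m=m_0$, we realize the first layer by the LePage series \cite{ST}.
For each row $j$ take a Poisson process $\{\theta_{jk}\}_k$ of intensity $m\Pi$, ordered by
decreasing modulus. Take independent labels $\iota_{jk}$ equal to $i$ with probability
$|x_i|^\alpha/(nm)$. Let $W_{ji}x_i$ be the sum of the $\theta_{jk}$ with the label $i$. The
$W_{ji}$ are then independent with the law (\ref{wb}), and
\begin{equation}\label{lepage}
y_j=b_j+\sum_k\theta_{jk},\qquad
(R^1v)_j=\frac{\varphi'(y_j)}{\varphi(y_j)}\sum_k\theta_{jk}v_{\iota_{jk}} .
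\end{equation}
The labels are independent of the $y_j$. Dropping the index $j$, we have by the Mecke
formula
\begin{equation}\label{mecke}
\E\Big\{h_p(y)\sum_k|\theta_k|^p\Big\}=m\rho(p,q_1).
\end{equation}
If $p\le1$, then (\ref{lepage}) and (\ref{mecke}) give
$\E\{\|R^1v\|_p^p\}\le\rho(p,q_1)\|v\|_p^p$ for a given $x^0$. Using this in each layer,
with Jensen's inequality and (\ref{start}), we get
$\lambda_{1,n}\le p^{-1}\E\{\log\rho(p,q_1)\}$, and the lemma follows.

From now on $p>1$. Proposition \ref{p:facts} (iv) loses a factor 2, and we have to avoid
paying it in every layer.

\emph{One layer.} Integrating over $b$ first and using (\ref{hb}), we get
\[
\E\{h_p(y)|y-b|^p\}\le C\,\E\{\min\{|wm^{1/\alpha}Z|^p,1\}\}\le Cm .
\]
This bounds $R^1\one$, and Proposition \ref{p:facts} (iv) with (\ref{mecke}) bounds
$R^1\tilde v$. So for all $x^0$ with non-zero components
\begin{equation}\label{crude}
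\E\{\|R^1v\|_p^p\}\le C\|v\|_p^p .
\end{equation}
We claim that for $m\ge m_*/2$ and every $N$
\begin{align}
\E^{1/p}\{\|R^1v\|_p^p\}&\le(\rho(p,q_1)^{1/p}+\varepsilon_N)\|v\|_p+C_N\|v\|_1,\label{fine1}\\
\E^{1/p}\{\|R^1v\|_1^p\}&\le(\varepsilon_N+Cn^{1/p-1})\|v\|_p+C_N\|v\|_1,\label{fine2}
\end{align}
where $\varepsilon_N\to0$ as $N\to\infty$. Write $R^1v=u'+u''+\bar vR^1\one$, where $u'$ and
$u''$ are given by (\ref{lepage}) for $\tilde v$, with $k\le N$ and $k>N$ respectively. The
third term contributes at most $C\|v\|_1$ to both bounds. For the second, note that
\[
\E\Big\{h_p(y)\sum_{k>N}|\theta_k|^p\Big\}
=m\int|\xi|^p\,\E\{h_p(\xi+y);\,|\theta_N|>|\xi|\}\,\Pi(d\xi).
\]
By (\ref{hb}) the inner expectation is at most
$C\min\{(1+|\xi|)^{-p},\PP\{|\theta_N|>|\xi|\}\}$. Thus the integral tends to zero as
$N\to\infty$, uniformly in $m\le\Phi_0^\alpha$, and by Proposition \ref{p:facts} (iv) $u''$
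contributes at most $\varepsilon_N\|v\|_p$. For the first term we use
$|\sum a_k|^p\le\sum_{k,k'}|a_k||a_{k'}|^{p-1}$ and average over the labels. The terms with
$k\ne k'$ involve two independent labels, and
$\sum_{k,k'\le N}|\theta_k||\theta_{k'}|^{p-1}\le N\sum_k|\theta_k|^p$. We obtain
\[
\E\{\|u'\|_p^p\}\le\rho(p,q_1)\big(\|\tilde v\|_p^p+CN\|v\|_1^p\big).
\]
Since $\|\tilde v\|_p\le\|v\|_p+C\|v\|_1$, this proves (\ref{fine1}). The triangle
inequality and (\ref{mecke}) also give $\E\{\|u'\|_1\}\le C_N\|v\|_1$, hence
$\E\{\|R^1v\|_1\}\le\varepsilon_N\|v\|_p+C_N\|v\|_1$. Finally, $\|R^1v\|_1$ is an average of $n$
i.i.d. terms with $p$th moment at most $C\|v\|_p^p$. By Proposition \ref{p:facts} (iv) it
differs from its mean by at most $Cn^{1/p-1}\|v\|_p$ in $L^p$, and (\ref{fine2}) follows.

\emph{Coordinate vectors.} Fix $T$ and consider any sequence of initial states with
non-zero components and $m_0\to m_*$ as $n\to\infty$. Write
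\[
R^l\one=\chi_l\one+u^l,\qquad \overline{u^l}=0 .
\]
Given $x^{l-1}$, the quantity $m_l\chi_l$ is the average of the i.i.d. variables
$|\varphi(y_j)|^\alpha(y_j-b_j)\varphi'(y_j)/\varphi(y_j)$, whose $p$th moments are bounded.
Differentiating $\E\{|\varphi(b+wm^{1/\alpha}Z)|^\alpha\}$ in $m$ shows that their mean is
$m_{l-1}V'(q_l)$. Hence there are $\delta_n\to0$ such that the event
\[
\Omega=\{|m_l-m_*|\le\delta_n,\ 0\le l\le T;\quad|\chi_l-\chi|\le\delta_n,\ 1\le l\le T\}
\]
has probability tending to 1. Let $\Omega_l\supset\Omega$ be its part concerning the layers
up to $l$. For a coordinate vector $e_j$ put
\[
a_l=\E^{1/p}\{\|R^{0,l}e_j\|_p^p;\,\Omega_l\}/\|e_j\|_p,\qquad
d_l=\E^{1/p}\{\|R^{0,l}e_j\|_1^p;\,\Omega_l\}/\|e_j\|_p .
\]
We have $a_0=1$ and $d_0\le Cn^{1/p-1}$. By (\ref{fine1}), (\ref{fine2}) and Minkowski's
inequality,
\[
a_{l+1}\le(\rho(p)^{1/p}+\varepsilon_N+o(1))a_l+C_Nd_l,\qquad
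d_{l+1}\le(\varepsilon_N+o(1))a_l+C_Nd_l .
\]
We argue by induction in $l$, letting $n\to\infty$ and then $N\to\infty$ at each step. This
gives $d_l\to0$ and
\begin{equation}\label{coord}
\E\{\|R^{0,l}e_j\|_p^p;\,\Omega_l\}\le(\rho(p)^l+o(1))\|e_j\|_p^p,\qquad l\le T,
\end{equation}
uniformly in $j$ and in the initial states with $|m_0-m_*|\le\delta_n$.

\emph{Centered vectors.} Let $\bar v=0$. Condition on everything except the labels of the
first layer. This fixes $R^{1,T}$, the norm in the layer $T$ and the event $\Omega$, while
the $v_{\iota_{jk}}$ remain independent and centered. Applying Proposition \ref{p:facts} (iv)
to each component, we bound the conditional expectation of $\|R^{0,T}v\|_p^p$ by
\[
\frac{2\|v\|_p^p}{m_0}\sum_j\|R^{1,T}e_j\|_p^p\,
\Big|\frac{\varphi'(y_j^1)}{\varphi(y^1_j)}\Big|^p\sum_k|\theta_{jk}|^p .
\]
Now use (\ref{coord}) for the layers $2,\dots,T$, the equality
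$\|e_j\|_p^p=|\varphi(y_j^1)|^\alpha/n$, and (\ref{mecke}). We obtain
\begin{equation}\label{cent}
\E\{\|R^{0,T}v\|_p^p;\,\Omega\}\le(2\rho(p)^T+o(1))\|v\|_p^p ,
\end{equation}
with the same uniformity. The factor 2 now occurs only once in $T$ layers.

\emph{Arbitrary vectors.} We have
\[
R^{0,T}v=R^{0,T}\tilde v+\bar v\sum_{l=1}^T\chi_1\cdots\chi_{l-1}R^{l,T}u^l
+\bar v\,\chi_1\cdots\chi_T\one .
\]
By (\ref{crude}), $\E\{\|u^l\|_p^p\}\le C$. Apply (\ref{cent}) to $\tilde v$ and, conditionally on
the first $l$ layers, to $u^l$. The complement of $\Omega$ contributes $o(1)\|v\|_p$ to the
first moment, by (\ref{crude}) and H\"older's inequality. Thus
\[
\Theta_T(x^0):=\sup_{v\ne0}\frac{\E\{\|R^{0,T}v\|_p\}}{\|v\|_p}\le C(T+1)\Upsilon^T+o(1)
\]
whenever $m_0\to m_*$, with $C$ independent of $T$. Also $\Theta_T\le C^T$ for all initial
states, by (\ref{crude}).

Return to the invariant law. Applying Jensen's inequality to each block of $T$ layers in
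(\ref{start}), we get $\lambda_{1,n}\le T^{-1}\E\{\log\Theta_T(x^0)\}$. Hence
\[
\limsup_{n\to\infty}\lambda_{1,n}\le\log\Upsilon+T^{-1}\log(C(T+1)),
\]
and it remains to let $T\to\infty$.
\end{proof}

\end{document}
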